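# Redundant Inequalities Can Destroy Linear and Primal Convergence of the Spectral Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bundle method of Helmberg, Kiwiel, and Rendl treats inequality constraints by alternating between a semidefinite subproblem and an update of Lagrange multipliers. We show that this can change the order of convergence, even if the inequalities are never active and the cutting plane model is exact. Our example is a strictly complementary semidefinite program of order three, which the method solves at a linear rate. We add two redundant inequalities and start their dual variables at zero. For every fixed weight above an explicit threshold and every such starting point outside two lines, the error after $k$ subproblems is then $\Theta(1/k)$, with constants that we determine exactly. Moreover, the primal matrices and the multipliers fail to converge. No other rule for the number of multiplier updates yields $o(1/k)$. A matching upper bound shows that under quadratic growth this is the largest possible loss.

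## 1 Introduction

The spectral bundle method [12] solves semidefinite programs with fixed trace by minimizing a maximal eigenvalue. Within a cutting plane algorithm it has to accept inequality constraints, many of which end up slack. Helmberg, Kiwiel, and Rendl [11] (see also [10]) avoid the resulting sign constrained subproblem. They solve a quadratic semidefinite program with the multipliers of the sign constraints frozen and then update the multipliers in closed form. We call this pair of operations a *sweep*. Their theorem states that one sweep per function evaluation makes the dual iterates converge. They also report that tailing off is more pronounced when inequalities are present.

Later work suggests two improvements of this theorem. The first concerns the rate. For equality constraints, Ding and Grimmer [5] prove an $O(1/\varepsilon)$ iteration bound under strict complementarity. They obtain linear convergence if, in addition, enough eigenvectors are computed and the weight is suitably chosen (see also [14]). Angell and McCallum [1] extend the $O(1/\varepsilon)$ bound to inequalities, repeating the sweeps until each subproblem is solved. For this inner loop they invoke the general sublinear bound of Beck [2]. One would hope that the linear rate survives with few sweeps, at least for inequalities that play no role at the optimum.

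The second improvement concerns the primal matrices, from which cutting planes are separated. Helmberg [8] shows that their cluster points along a suitable subsequence are optimal. One would hope that they converge, as the dual iterates do.

We rule out both improvements by one example of order three. Its two inequalities hold strictly for *every* positive semidefinite matrix of trace one, and their dual variables stay at zero throughout. If they are deleted, or if the subproblems are solved exactly, the method converges linearly and its primal matrices converge. With the sweeps of [11], a sufficiently large fixed weight, and a starting point outside two lines, the error is $\Theta(1/k)$. The primal matrices then travel forever around a circle of optimal solutions. The bundle spans the whole space, so the model cannot be blamed. To our knowledge neither effect has been established before for this method.

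Redundant constraints are known to be able to distort the central path of interior point methods [3]. The mechanism here is different. A slack inequality with a frozen multiplier acts as a proximal term on the primal matrix, as in Rockafellar's proximal method of multipliers [15]. The primal matrix therefore lags behind the dual iterate. Each serious step enlarges the lag, and the descent test makes the method wait until the lag has been reduced again. The waiting time is inversely proportional to the current error.

Section 2 recalls the algorithm and proves the upper bound. Section 3 introduces the example, and Sect. 4 analyzes its subproblem. The lower bounds are proved in Sect. 5. Section 6 discusses variations of the example and a remedy.

## 2 Semidefinite Programs and the Algorithm

Let $\mathcal W=\{W\in\mathcal S_n: W\succeq0,\ \operatorname{tr}W=1\}$, where $\mathcal S_n$ is the space of symmetric matrices of order $n$. Let $\mathcal A(W)=(\langle A_i,W\rangle)_{i=1}^m$, with the rows split into inequalities $J$ and equations $\bar J$. We consider

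$$\max\{\langle C,W\rangle:\ \mathcal A_{\bar J}(W)=b_{\bar J},\ \mathcal A_J(W)\le b_J,\ W\in\mathcal W\}$$

and its dual

$$f^*=\min_{y\in S}f(y),\qquad f(y)=\lambda_{\max}(C-\mathcal A^T(y))+\langle b,y\rangle,\qquad S=\{y:y_J\ge0\}.$$

The set $S^*$ of minimizers is assumed to be nonempty. The multipliers of the sign constraints lie in $H=\{\eta:\eta_J\ge0,\ \eta_{\bar J}=0\}$. For $W\in\mathcal W$ and $\eta\in H$, the affine function

$$\bar f_{W,\eta}(y)=\langle C,W\rangle+\langle b-\eta-\mathcal A(W),y\rangle$$

is at most $f$ on $S$. Given a center $x^k\in S$ and a weight $u>0$, put

$$\varphi_k(W,\eta)=\min_y\Big\{\bar f_{W,\eta}(y)+\frac u2\|y-x^k\|^2\Big\}=\bar f_{W,\eta}(x^k)-\frac1{2u}\|b-\eta-\mathcal A(W)\|^2 .$$

Sweep $k$ uses a compact convex model set $\widehat{\mathcal W}^k\subseteq\mathcal W$ and computes

$$\begin{aligned}
W^{k+1}&\in\operatorname{Argmax}\{\varphi_k(W,\eta^k):W\in\widehat{\mathcal W}^k\},\\
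\eta^{k+1}&=\operatorname{argmax}\{\varphi_k(W^{k+1},\eta):\eta\in H\},\\
y^{k+1}&=x^k-\big(b-\eta^{k+1}-\mathcal A(W^{k+1})\big)/u .
\end{aligned}\tag{1}$$

Explicitly, $\eta_J^{k+1}=\max\{0,\,b_J-\mathcal A_J(W^{k+1})-ux_J^k\}$, so $y^{k+1}\in S$ and $\langle\eta^{k+1},y^{k+1}\rangle=0$. Write $\bar f^{k+1}=\bar f_{W^{k+1},\eta^{k+1}}$. The predicted decrease is $v_k=f(x^k)-\bar f^{k+1}(y^{k+1})$, and the descent test with parameter $m_L\in(0,\frac12)$ is

$$f(x^k)-f(y^{k+1})\ge m_Lv_k. \tag{2}$$

We restate the method of [11] so that $k$ counts sweeps, that is, quadratic semidefinite programs.

**Algorithm 1.** Fix $x^0\in S$, $\eta^0=0$, $u>0$, $\varepsilon_{\rm opt}\ge0$, and $\varepsilon_{\rm M}\in(0,\infty]$. For $k=0,1,\dots$:

1. Perform the sweep (1). Stop if $v_k\le\varepsilon_{\rm opt}(|f(x^k)|+1)$.
2. If $\max_{W\in\widehat{\mathcal W}^k}\bar f_{W,0}(y^{k+1})-\bar f^{k+1}(y^{k+1})>\varepsilon_{\rm M}v_k$, keep center and model and begin the next sweep.
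3. Otherwise evaluate $f(y^{k+1})$. Choose $\widehat{\mathcal W}^{k+1}$ to contain $W^{k+1}$ and some $W$ with $\bar f_{W,0}(y^{k+1})=f(y^{k+1})$.
4. If (2) holds, set $x^{k+1}=y^{k+1}$ and call the sweep *serious*. If not, set $x^{k+1}=x^k$.

For $\varepsilon_{\rm M}=\infty$ there is one sweep per evaluation. Unless stated otherwise, $\varepsilon_{\rm opt}=0$. Put

$$\mu=\max\{m_L,1-\varepsilon_{\rm M}\}\in(0,1).$$

If the bundle spans $\mathbb R^n$, then $\widehat{\mathcal W}^k=\mathcal W$ and we call the model *exact*. In this case sweep $k$ is serious if and only if

$$f(x^k)-f(y^{k+1})\ge\mu v_k. \tag{3}$$

The following bound is the benchmark for our example. Its proof adapts the rate analyses of [4, 7] and of [6], which treats a descendant of the alternating linearization method [13].

**Theorem 1.** *Suppose that, for some $\beta>0$, $f(x)-f^*\ge\beta\operatorname{dist}(x,S^*)^2$ for all $x\in S$ with $f(x)\le f(x^0)$. Let $D>0$ bound the diameter of $\mathcal A(\mathcal W)$. Then Algorithm 1 stops at a minimizer or satisfies*

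$$\limsup_{k\to\infty}k\,(f(x^k)-f^*)\le c\,D^2,$$

*where $c$ depends only on $u$, $m_L$, $\varepsilon_{\rm M}$, and $\beta$.*

*Proof.* Let $\Delta_k=f(x^k)-f^*$ and $d_k=f(x^k)-\varphi_k(W^{k+1},\eta^{k+1})$. With $s=\nabla\bar f^{k+1}$ and $e=f(x^k)-\bar f^{k+1}(x^k)\ge0$ we have

$$d_k=e+\frac{\|s\|^2}{2u}\le e+\frac{\|s\|^2}{u}=v_k.$$

Put $\tau=\min\{1,\beta/u\}$ and $y=x^k+\tau(x^*-x^k)$, where $x^*$ is the minimizer nearest to $x^k$. Convexity and growth give

$$f(y)+\frac u2\|y-x^k\|^2\le f(x^k)-\frac\tau2\Delta_k. \tag{4}$$

The left side is at least $\varphi_k(W^{k+1},\eta^{k+1})$, so $d_k\ge\tau\Delta_k/2$. In particular, $v_k=0$ only at a minimizer. Setting $E_k=d_k+2\Delta_k/m_L$, we obtain

$$(1-\mu)v_k\ge\alpha E_k,\qquad \alpha=\frac{1-\mu}{1+4/(\tau m_L)}.$$

In all cases $W^{k+1}\in\widehat{\mathcal W}^{k+1}$. If sweep $k$ is serious, then

$$d_{k+1}\le f(y^{k+1})-\bar f^{k+1}(y^{k+1})+\frac{\|s\|^2}{2u}\le v_k+d_k,$$

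and (2) gives $E_{k+1}\le E_k-v_k$.

If it is not serious, then $\varphi_{k+1}=\varphi_k$, and $\widehat{\mathcal W}^{k+1}$ contains a matrix $W$ with $\bar f_{W,0}(y^{k+1})-\bar f^{k+1}(y^{k+1})\ge(1-\mu)v_k$. By complementarity, this difference equals $\langle C-\mathcal A^T(y^{k+1}),W-W^{k+1}\rangle$. This is the derivative of $\varphi_k(\cdot,\eta^{k+1})$ at $W^{k+1}$ in the direction $W-W^{k+1}$. Hence

$$d_k-d_{k+1}\ge\max_{0\le t\le1}\Big\{t\alpha E_k-\frac{t^2D^2}{2u}\Big\}.$$

In both cases $E_{k+1}\le E_k-\min\{\alpha E_k/2,\ u\alpha^2E_k^2/(2D^2)\}$. Thus $E_k\to0$, and eventually $1/E_k$ grows by at least $u\alpha^2/(2D^2)$ per sweep. □

## 3 Redundant Inequalities

Call row $i\in J$ *redundant* if $\lambda_{\max}(A_i)<b_i$. Suppose that all rows in $J$ are redundant and that $x_J^0=0$. By induction,

$$x_J^k=y_J^{k+1}=0,\qquad \eta_J^{k+1}=b_J-\mathcal A_J(W^{k+1})>0 .$$

Let $\varphi_k^{=}(W)$ denote the function $\varphi_k$ of the problem without the rows $J$. Then

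$$\varphi_k(W,\eta)=\varphi_k^{=}(W)-\frac1{2u}\|\mathcal A_J(W)-(b_J-\eta_J)\|^2. \tag{5}$$

Joint maximization in $(W,\eta)$ makes the last term vanish. So the method with exactly solved subproblems does not notice the redundant rows. In sweep $k\ge1$, however, this term is the penalty $\frac1{2u}\|\mathcal A_J(W-W^k)\|^2$.

Our example has $n=3$ and a parameter $\kappa>0$:

$$\begin{array}{ll}
\max&-2W_{33}\\
\text{s.t.}&-2W_{13}=0,\quad -2W_{23}=0,\\
&\kappa(W_{11}-W_{22})\le2\kappa,\quad 2\kappa W_{12}\le2\kappa,\qquad W\in\mathcal W.
\end{array}\tag{E}$$

Both inequalities are redundant. By (5), listing each of them $N$ times has the same effect as multiplying $\kappa$ by $\sqrt N$.

For $z\in\mathbb R^2$ we abbreviate $f(z,0,0)$ by

$$f(z)=\lambda_{\max}\begin{pmatrix}0&z\\z^T&-2\end{pmatrix}=\sqrt{1+|z|^2}-1 .$$

On $S$ we have $f(z,y_3,y_4)\ge f(z)+\kappa(y_3+y_4)$. Hence $f^*=0$, the origin is the only minimizer, and Theorem 1 applies with $D^2=4(1+\kappa^2)$. The primal optimal solutions are the matrices $\operatorname{Diag}(Q,0)$ with $Q\succeq0$ of order two and trace one. The matrix $I/3$ is strictly feasible, and $\operatorname{Diag}(\frac12,\frac12,0)$ is strictly complementary to the dual slack $\operatorname{Diag}(0,0,2)$.

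From now on the model is exact. Without the inequalities, Algorithm 1 is then the proximal point method for $f(z)$. Every sweep is serious, and

$$x^k=\Big(1+\frac1{u\sqrt{1+|x^{k+1}|^2}}\Big)x^{k+1}.$$

For $x^0\neq0$ the centers stay on one ray and $f(x^{k+1})/f(x^k)\to(1+1/u)^{-2}$. The matrix $W^k$ projects onto the leading eigenvector at $x^k$. It converges to $\operatorname{Diag}(pp^T,0)$ with $p=x^0/|x^0|$.

## 4 The Quadratic Semidefinite Subproblem

We identify $\mathbb R^2$ with $\mathbb C$. Powers such as $y^2$ are complex, whereas $y^TQy$ has its real meaning. Write

$$W=\begin{pmatrix}Q&g/2\\g^T/2&W_{33}\end{pmatrix},\qquad w=W_{11}-W_{22}+2iW_{12},\qquad R(\zeta)=\begin{pmatrix}\operatorname{Re}\zeta&\operatorname{Im}\zeta\\ \operatorname{Im}\zeta&-\operatorname{Re}\zeta\end{pmatrix}.$$

Then $Q=\frac12((\operatorname{tr}Q)I+R(w))$ and $yy^T=\frac12(|y|^2I+R(y^2))$. The eigenvalues $q_1\ge q_2$ of $Q$ satisfy $q_1-q_2=|w|\le1$.

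Let $x_k,y_k\in\mathbb C$ be the first two coordinates of $x^k,y^k$, and let $w_k$ belong to $W^k$ for $k\ge1$. The initialization $\eta^0=0$ corresponds to $w_0=2+2i$. By (5), sweep $k$ maximizes

$$-2W_{33}+g^Tx_k-\frac{|g|^2}{2u}-\frac{\kappa^2}{2u}|w-w_k|^2 \tag{6}$$

over $\mathcal W$ and sets $y_{k+1}=x_k-g/u$. Two maximizers agree in $g$ and $w$ by strict concavity, and hence also in $W_{33}$. So the maximizer is unique, and nothing below depends on breaking ties.

Within sweep $k$ we write $x=x_k$, $y=y_{k+1}$, $w=w_{k+1}$, and $Q$ for the leading block of $W=W^{k+1}$.

**Lemma 1.** *There are $\lambda,\nu\ge0$ such that, with $c=\frac2{u(2+\lambda)}$ and $\gamma=\frac u{2\kappa^2(2+\lambda)}$,*

$$y=(I+cQ)^{-1}x,\qquad (1+\nu)w=w_k+\gamma y^2, \tag{7}$$

$$W_{33}=\frac{y^TQy}{(2+\lambda)^2},\qquad \bar f^{k+1}(y)=\frac{2(1+\lambda)}{(2+\lambda)^2}\,y^TQy\le\frac12\,y^TQy. \tag{8}$$

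*If $\nu>0$, then $|w|=\operatorname{tr}Q$. For $k\ge1$, both $\lambda$ and $|w-w_k|$ are $O(|x|^2)$, uniformly for $u$ in a compact subset of $(0,\infty)$.*

*Proof.* With $\delta=\kappa^2(w-w_k)/u$, the gradient of (6) at $W$ is

$$G=\begin{pmatrix}-R(\delta)&y\\y^T&-2\end{pmatrix}.$$

By optimality, the range of $W$ lies in the eigenspace of $\lambda=\lambda_{\max}(G)\ge|\delta|$. Every vector $(p,t)$ in this eigenspace has $t=y^Tp/(2+\lambda)$. This gives the formula for $W_{33}$ and $g=2Qy/(2+\lambda)$. The first part of (7) follows from $y=x-g/u$, and the rest of (8) from $\bar f^{k+1}(y)=-2W_{33}+g^Ty$.

Taking the Schur complement in $\lambda I-G\succeq0$ shows that $\lambda$ is also the largest eigenvalue of

$$\frac{yy^T}{2+\lambda}-R(\delta)=\frac{|y|^2}{2(2+\lambda)}I+R(\zeta),\qquad \zeta=\frac{y^2}{2(2+\lambda)}-\delta,$$

and that the range of $Q\ne0$ lies in the corresponding eigenspace. If $\zeta=0$, put $\nu=0$. Otherwise this eigenspace is a line, so $Q=pp^T$, and $w=p^2$ is a positive multiple of $\zeta$. Then $|w|=\operatorname{tr}Q$, and we define $\nu>0$ by $\zeta=\kappa^2\nu w/u$. In both cases the second part of (7) holds.

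For $k\ge1$ we have $|w_k|\le1$. If $\nu>0$, therefore,

$$\nu|w|=|w_k+\gamma y^2|-\operatorname{tr}Q\le\gamma|y|^2+W_{33}=O(|x|^2).$$

The last assertion now follows from (7) and from $\lambda\le|y|^2/4+|\zeta|$. □

Since $c\le1/u$, we have $|x|/(1+1/u)\le|y|\le|x|$. In particular, a nonzero center never becomes zero. Because $f(z)/|z|^2$ decreases with $|z|$, also

$$f(y)\le f(x)\le(1+1/u)^2f(y). \tag{9}$$

Without the inequalities, $w$ would point in the direction of $x^2$. We measure its lag before the sweep, after the sweep, and at the test point by

$$\psi_k=\arg(x^2/w_k),\qquad\psi_k'=\arg(x^2/w),\qquad\psi_k''=\arg(y^2/w),$$

with values in $(-\pi,\pi]$. Thus $\psi_{k+1}=\psi_k''$ if the center moves, and $\psi_{k+1}=\psi_k'$ otherwise. A sweep reduces the lag but never removes it, and a move of the center enlarges it.

**Lemma 2.** *If $0<\psi_k<\pi$, then $w\ne0$, $0<\psi_k'<\psi_k$, and $\psi_k'<\psi_k''<\pi$. Moreover,*

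$$\tan\frac{\psi_k''}2=\frac{1+cq_1}{1+cq_2}\tan\frac{\psi_k'}2,\qquad \sin(\psi_k-\psi_k')=\frac{\gamma|x|^2\sin\psi_k'}{|w_k|\det(I+cQ)} . \tag{10}$$

*Proof.* If $w=0$, then $y$ is a positive multiple of $x$ and $w_k=-\gamma y^2$. This means $\psi_k=\pi$, which is excluded.

The relations (7) are preserved if $x$, $y$, and $Q$ are rotated by some angle and $w$, $w_k$ by twice that angle. So assume that $w>0$, that is, $Q=\operatorname{Diag}(q_1,q_2)$ with $q_1>q_2$. If $x=(\xi_1,\xi_2)$, then $y$ has the coordinates $\xi_j/(1+cq_j)$. Hence $\operatorname{Re}(y\bar x)>0$, and $\operatorname{Im}(y\bar x)$ has the sign of $\xi_1\xi_2$. By (7),

$$0<\operatorname{Im}(x^2\bar w_k)=2(1+\nu)w\,\xi_1\xi_2+2\gamma\operatorname{Re}(y\bar x)\operatorname{Im}(y\bar x).$$

Therefore $\xi_1\xi_2>0$ and $\psi_k',\psi_k''\in(0,\pi)$. Since $\tan(\psi_k'/2)=\xi_2/\xi_1$, the first formula follows.

Taking imaginary parts in (7) gives $-\operatorname{Im}w_k=\gamma\operatorname{Im}(x^2)/\det(I+cQ)$. As $\arg w_k=\psi_k'-\psi_k\in(-\pi,\pi)$, this is the second formula, and it implies $\psi_k'<\psi_k$. □

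## 5 The Spectral Bundle Method with Redundant Inequalities

Call the start $x^0=(x_0,0,0)$, $\eta^0=0$ *admissible* if $\operatorname{Im}(x_0^2\bar w_0)\ne0$. This excludes only two lines through the origin of the $x_0$-plane. For instance, $x^0=(1,0,0,0)$ is admissible. The recursion for $(x_k,w_k)$ commutes with complex conjugation, so we may assume $\psi_0\in(0,\pi)$. Lemma 2 then applies to all sweeps.

We first allow more freedom than Algorithm 1 does. A *run* is any infinite sequence of sweeps (1) on (E), with exact model and admissible start, such that

- sweep $k$ uses a weight $u=u_k\in[5/m_L,\bar u]$, for some fixed $\bar u<\infty$;
- either $x^{k+1}=x^k$, or (2) holds and $x^{k+1}=y^{k+1}$ (a serious sweep).

Thus the weights and the number of sweeps between moves of the center may be chosen by any rule. Write $f_k=f(x^k)$ and $L(\psi)=\ln\tan(\psi/2)$.

**Lemma 3.** *In every run with $x_k\to0$ we have $|w_k|\to1$, and $\psi_k,\psi_k''<\pi/2$ for large $k$. Furthermore,*

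$$L(\psi_k)-L(\psi_k')=(1+o(1))\frac{u_kf_k}{2\kappa^2(1+1/u_k)},\qquad L(\psi_k'')-L(\psi_k')=\ln\Big(1+\frac1{u_k}\Big)+o(1). \tag{11}$$

*Proof.* Since $x_k\neq0$ for all $k$, there are infinitely many serious sweeps. For these, (2) and (9) give

$$m_L\bar f^{k+1}(y)\ge f(y)-(1-m_L)f(x)\ge\Big(m_L-(1-m_L)\Big(\frac2u+\frac1{u^2}\Big)\Big)f(y).$$

Using $u\ge5/m_L$, we obtain $\bar f^{k+1}(y)\ge\sigma f(y)$ with $\sigma=1-\frac25(1-m_L)(1+m_L/10)>\frac35$. On the other hand, $f(y)=(\frac12+o(1))|y|^2$, and (8) gives

$$\bar f^{k+1}(y)\le\tfrac14|y|^2\,(1+|w|\cos\psi_k'').$$

So all late serious sweeps have $|w|\cos\psi_k''\ge\frac15$. In particular they have $|w_{k+1}|\ge\frac15$ and $\tan^2(\psi_{k+1}/2)\le\frac23$.

The lag decreases in all other sweeps, so $\tan^2(\psi_k/2)\le\frac23$ for all large $k$. By (10) and $u>10$, it follows that $\tan^2(\psi_k''/2)\le1.21\cdot\frac23$. Hence $\cos\psi_k''\ge\frac1{10}$ for all large $k$.

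Next we bound $|w_k|$. Let $k$ be large and suppose $|w_k|\ge\frac15$. If $\nu>0$, then $|w_{k+1}|=\operatorname{tr}Q=1-o(1)$. If $\nu=0$, then (7) and $|w_{k+1}-w_k|=o(1)$ give

$$|w_{k+1}|^2-|w_k|^2=\gamma|y|^2\big(2|w_{k+1}|\cos\psi_k''-\gamma|y|^2\big)\ge c_1f_k \tag{12}$$

for a constant $c_1>0$. By induction from a late serious sweep, $|w_k|\ge\frac15$ for all large $k$.

Put $h_k=\gamma|x|^2/(|w_k|\det(I+cQ))=O(f_k)$. As $\psi_k<\pi/2$, (10) gives $\psi_k-\psi_k'=(1+o(1))h_k\sin\psi_k'$. The derivative of $L$ is $1/\sin\psi$, and $\sin\psi=(1+o(1))\sin\psi_k'$ on $[\psi_k',\psi_k]$. Together with (10) this yields

$$L(\psi_k)-L(\psi_k')=(1+o(1))h_k,\qquad L(\psi_k'')-L(\psi_k')=\ln\frac{1+cq_1}{1+cq_2}. \tag{13}$$

The second quantity is bounded away from zero, because $q_1-q_2\ge\frac15$ and $u\le\bar u$. It is added to $L(\psi_k)$ infinitely often, yet $L(\psi_k)<0$ for large $k$. Therefore $\sum_kh_k=\infty$, and so $\sum_kf_k=\infty$.

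By (12) and $|w_k|\le1$, the case $\nu>0$ must then occur infinitely often. Since $|w_k|$ does not decrease in the other case, $|w_k|\to1$. Consequently $q_1\to1$ and $q_2\to0$. Inserting this, $\lambda\to0$, and $|x|^2=(2+o(1))f_k$ into (13) proves (11). □

The two formulas in (11) limit the progress that a given number of sweeps can achieve.

**Theorem 2.** *Every run on (E), with exact model, admissible start, and weights in $[5/m_L,\bar u]$, satisfies*

$$\limsup_{k\to\infty}k\,(f(x^k)-f^*)\ge\kappa^2/\bar u .$$

*Proof.* Otherwise there is an $\epsilon\in(0,\frac12)$ with $f_k\le(1-2\epsilon)\kappa^2/(\bar uk)$ for large $k$. In particular, $x_k\to0$. By (9), $\ln(f_k/f_{k+1})\le2\ln(1+1/u_k)$. Hence (11) shows, for serious and other sweeps alike, that

$$L(\psi_{k+1})-L(\psi_k)\ge\frac{1-\epsilon}2\ln\frac{f_k}{f_{k+1}}-\frac{\bar uf_k}{2\kappa^2}$$

for large $k$. Summing and using $L(\psi_K)<0$, we obtain

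$$(1-\epsilon)\ln\frac1{f_K}\le\frac{\bar u}{\kappa^2}\sum_{k<K}f_k+O(1)\le(1-2\epsilon)\ln K+O(1).$$

This contradicts $f_K=O(1/K)$. □

So additional inner iterations do not restore the linear rate in terms of subproblems. If their number per evaluation is bounded, they do not restore it in terms of evaluations either. For Algorithm 1 itself we can determine the asymptotic behavior.

**Theorem 3.** *Apply Algorithm 1 to (E) with exact model, admissible start, fixed weight $u\ge5/m_L$, and any $\varepsilon_{\rm M}\in(0,\infty]$. Put*

$$a=1+\frac1u,\qquad T=\frac{2\kappa^2a\ln a}{u},\qquad\rho=1-\frac{\mu(a^2-1)}{a^2-1+\mu}\in(0,1).$$

*(i) The objective values satisfy*

$$\liminf_{k\to\infty}k\,(f(x^k)-f^*)=\frac{\rho T}{1-\rho},\qquad\limsup_{k\to\infty}k\,(f(x^k)-f^*)=\frac T{1-\rho}.$$

*(ii) The cluster points of $(W^k)$ are exactly the optimal solutions of rank one, and those of $(\eta^k)$ form a circle. Neither sequence converges, even when restricted to the serious sweeps.*

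*(iii) With $\varepsilon_{\rm opt}=\varepsilon>0$, the algorithm stops after $\Theta(1/\varepsilon)$ sweeps as $\varepsilon\to0$.*

*Proof.* By Theorem 1, $x_k\to0$. So Lemma 3 applies, and there are infinitely many serious sweeps. Let $s_k=\cos^2(\psi_k'/2)$. Since $q_1\to1$, $q_2\to0$, and $\lambda\to0$, formulas (7) and (8) give

$$\frac{f(y_{k+1})}{f_k}=\frac{s_k}{a^2}+1-s_k+o(1),\qquad\frac{v_k}{f_k}=1-\frac{s_k}{a^2}+o(1). \tag{14}$$

Consequently

$$\frac{f_k-f(y_{k+1})-\mu v_k}{f_k}=\mu\Big(\frac{s_k}{s^*}-1\Big)+o(1),\qquad s^*=\frac{\mu a^2}{a^2-1+\mu}\in(0,1).$$

Define $\psi^*\in(0,\pi)$ by $\cos^2(\psi^*/2)=s^*$, and put $L^*=L(\psi^*)$ and $L_k=L(\psi_k')$. By (3), serious sweeps have $L_k\le L^*+o(1)$ and all others have $L_k\ge L^*-o(1)$. By (11),

$$L_{k+1}=L_k-(1+o(1))\frac{uf_{k+1}}{2\kappa^2a}+\begin{cases}\ln a+o(1)&\text{if sweep $k$ is serious,}\\0&\text{otherwise.}\end{cases} \tag{15}$$

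As $L_k$ is bounded above, infinitely many sweeps are not serious. Consider a late serious sweep $k$ whose predecessor is not serious. Then $L_k=L_{k-1}-o(1)\ge L^*-o(1)$, so $L_k=L^*+o(1)$. It follows that $L_{k+1}=L^*+\ln a+o(1)$, and sweep $k+1$ is not serious. Hence the next serious sweep is of the same kind. If $k_1<k_2<\cdots$ are the serious sweeps, we conclude that $\psi'_{k_j}\to\psi^*$.

(i) Let $F_j$ be the common value of $f_k$ for $k_{j-1}<k\le k_j$. By (14),

$$F_{j+1}/F_j\to1-s^*(1-a^{-2})=\rho.$$

Summing (15) over $k_{j-1}\le k<k_j$ gives $(k_j-k_{j-1})F_j\to T$. Thus

$$k_jF_j=(\rho+o(1))\,k_{j-1}F_{j-1}+T+o(1),$$

which implies $k_jF_j\to T/(1-\rho)$. On $k_{j-1}<k\le k_j$, the product $kf_k$ increases from $(k_{j-1}+1)F_j$ to $k_jF_j$. The former tends to $\rho T/(1-\rho)$.

(ii) Sweep $k$ increases the argument of $w_k$ by $\psi_k-\psi_k'$, which is positive and tends to zero. The total increase over the sweeps $k_{j-1}<k\le k_j$ is

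$$\psi''_{k_{j-1}}-\psi'_{k_j}\ \longrightarrow\ \theta:=2\arctan\Big(a\tan\frac{\psi^*}2\Big)-\psi^*\in(0,\pi).$$

So the argument tends to infinity in vanishing steps, and the cluster points of $(w_k)$ fill the unit circle. Along the serious sweeps, consecutive arguments differ by $\theta+o(1)$, so this subsequence diverges as well. It remains to note that

$$W^k=\operatorname{Diag}\big(\tfrac12(I+R(w_k)),0\big)+o(1),\qquad\eta_J^k=\kappa\,(2-\operatorname{Re}w_k,\ 2-\operatorname{Im}w_k).$$

(iii) All $v_k$ are positive, and $v_k=\Theta(f_k)=\Theta(1/k)$ by (14) and (i). □

For $m_L=0.1$, $u=50$, $\kappa=1$, and $\varepsilon_{\rm M}=\infty$, the two limits in (i) are approximately $0.0273$ and $0.0281$. In general both are proportional to $\kappa^2$, while the growth constant $\beta$ can be chosen independently of $\kappa\ge1$. So Theorem 1 is sharp in its dependence on both $k$ and $D$, and redundant inequalities alone attain it.

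## 6 Variations and Implementation

*Other weights.* Multiplying $\mathcal A$ and $b$ by $t>0$ and dividing $x^0$ by $t$ turns the iteration with weight $u$ into the iteration with weight $t^2u$. The primal matrices and objective values do not change. Thus for every choice of $u$, $m_L$, and $\varepsilon_{\rm M}$, a rescaled copy of (E) shows the behavior of Theorem 3.

*Inequalities only.* The presentation in [11] assumes $\bar J=\emptyset$. To match it, relax the two equations of (E) to inequalities. With $\xi=(|x_0|,|x_0|,0,0)$, replace $C$ by $C+\mathcal A^T(\xi)$ and $x^0$ by $x^0+\xi$. Since $|y_k|\le|x_0|$, the two new multipliers stay zero, and the dual iterates are merely translated by $\xi$.

*Larger matrices.* Append a block $-MI$ of any order to $C$, where $M>1+\sqrt{1+|x_0|^2}$, and append zero blocks to the $A_i$. At every test point the three largest eigenvalues belong to the original block. Because $\lambda\ge0>-M$ in Lemma 1, the solution of the enlarged subproblem is supported on that block, too. Theorems 2 and 3 therefore hold for every $n\ge3$ and every bundle that always contains the three leading eigenvectors.

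*Unique primal solutions.* The circular motion requires a nonunique primal solution. Uniqueness does not, however, restore a rate that is uniform over problems. Let $(\mathrm E_t)$, $0<t\le1$, be (E) with $C=\operatorname{Diag}(0,-t,-2)$, and let $f^{(t)}$ be its dual function. The optimal value is zero. The only primal solution is $\operatorname{Diag}(1,0,0)$, and it is strictly complementary to the slack $\operatorname{Diag}(0,t,2)$.

**Corollary 1.** *Fix an admissible start and $u\ge5/m_L$, and use the exact model. Without the inequalities, the objective values of Algorithm 1 on $(\mathrm E_t)$ converge linearly, uniformly in $t$. With the inequalities, its centers $x^k(t)$ satisfy*

$$\limsup_{k\to\infty}\ k\sup_{0<t\le1}f^{(t)}(x^k(t))\ge\kappa^2/u .$$

*Proof.* Let $\lambda=f^{(t)}(z)\ge0$. The principal minors of order two give $z_1^2\le\lambda(\lambda+2)$ and $z_2^2-2t\le\lambda(\lambda+2+t)$. The points $(0,z_2)$ with $z_2^2\le2t$ are minimizers, so $\operatorname{dist}(z,S^*)^2\le2\lambda(\lambda+3)$. As $f^{(t)}\le f$, the growth constant on the initial level set is uniform in $t$. By (4), each proximal point step multiplies the error by at most $1-\tau/2$.

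For the second claim let $t\to0$. For each fixed $k$ the iterates are bounded. By a diagonal argument there is a sequence of values $t$ along which, for every $k$, the iterates converge and the type of sweep $k$ is eventually constant. The optimality conditions in (1) and the test (2) are preserved in the limit. The limiting centers are nonzero, so the limits of the $v_k$ are positive and no fixed sweep terminates the algorithm for small $t$ in this sequence. The limit is therefore a run on (E). Its values satisfy $f(x^k)\le\sup_tf^{(t)}(x^k(t))$ for every $k$, and Theorem 2 applies. □

*A remedy.* By (5), the damage is done by rows that remain in the quadratic term although their dual variables are at zero. Fixing such variables is a familiar heuristic, offered for instance in [9]. It can be safeguarded as follows. After the ordinary sweep, delete the rows with $\eta_i^{k+1}>0$ and solve the semidefinite subproblem once more, with zero multipliers on the remaining rows. Compute the optimal $\eta\in H$ for this second matrix, and keep whichever of the two pairs has the larger value of $\varphi_k$.

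The proof of Theorem 1 uses only that $\eta^{k+1}$ is optimal for $W^{k+1}\in\widehat{\mathcal W}^k$ and that this pair is at least as good as every $(W,\eta^k)$ with $W\in\widehat{\mathcal W}^k$. So the theorem remains valid. If all inequalities are redundant and $x_J^0=0$, then by (5) the second pair solves the sign constrained subproblem exactly. At the price of a second subproblem per sweep, the method then behaves as if these inequalities were absent, and it solves (E) at a linear rate.
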